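\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Fq}{\mathbb{F}_q}
\allowdisplaybreaks

\begin{document}
\title{HetDAPAC: Higher Rates and Nearly Matching Converse Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heterogeneous distributed attribute-based private access control (HetDAPAC), a user retrieves the record indexed by its $N$ attributes, each of which has $K\geq2$ possible values. Each of $D\geq2$ sensitive attributes is verified by its own server and hidden from the others, and a central server verifies the rest. Meel and Ulukus achieved the rate $\frac{1}{K+1}$ with $K$ symbols of common randomness per message symbol. We work in their model, with non-colluding servers, zero error and a user who follows the protocol. We achieve the higher rate $\frac{1}{K+1/D}$ with only $K-1+\frac1D$ symbols of common randomness per message symbol. We also prove that no scheme exceeds the rate $\frac1K$, and that our download and common randomness are both within $\frac{6}{D^2}$ per message symbol of the optimum. For $D=2$, a second scheme achieves $\frac{6}{6K+1}$, which is the exact capacity when $K=2$. For $D\geq3$, we show that the central server doubles the capacity in the limit of large $K$.
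\end{abstract}

\section{Introduction}
In attribute-based encryption \cite{SW}, the attributes of a user decide which data it may read. Dividing their verification among several authorities \cite{Chase} avoids showing all of them to one party. Jafarpisheh, Mirmohseni and Maddah-Ali \cite{JMM} posed an information theoretic version of this problem, called distributed attribute-based private access control (DAPAC). Each server verifies one $K$-valued attribute and answers using only the records that agree with it. The user must learn its own record and nothing else, as in symmetric private information retrieval (SPIR) \cite{GIKM,SJ}. The scheme of \cite{JMM} has rate $\frac{1}{2K}$, where the rate is the number of message symbols recovered per downloaded symbol.

Meel and Ulukus \cite{MU} introduced the $(N,D,K)$ heterogeneous DAPAC (HetDAPAC) system, in which only $D$ of the $N$ attributes are sensitive and a central server verifies the others. Their main theorem gives the rate $\frac{1}{K+1}$, using $KL$ symbols of common randomness for messages of length $L$. The load ratio of that scheme, i.e., the download from one dedicated server divided by that from the central server, is $\frac{1}{KD}$. The extended version \cite{MU2} adds, for $D\geq3$, a scheme of rate $\frac{D+1}{2KD}$ at the load ratio $\frac{D-1}{D}$. To our knowledge, $\frac{1}{K+1}$ is still the highest known rate, and no converse has been given for either system. The next example shows where there is room to improve.

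\begin{example}\label{ex1}
In a $(3,2,2)$ HetDAPAC system, the four messages that agree with the public attribute form a $2\times2$ array. Server 1 can use the user's row, server 2 its column, and the central server the whole array. In \cite{MU}, the central server returns a masked linear combination of each row and of each column. Each dedicated server returns one of these combinations with a desired symbol added. The user thus obtains $2$ symbols from $6$ downloads. The row and column combinations are unrelated. If they were built from the same coefficients and masks, the two rows would have the same total as the two columns, and one download would be unnecessary.
\end{example}

Our first contribution is to create this dependence in all $D$ directions at once. The resulting scheme has rate $\frac{D}{KD+1}$, which exceeds $\frac{1}{K+1}$ for all $D,K\geq2$. It also needs less common randomness and has a more balanced load. Our second contribution is a converse for all schemes in this model, linear or not. Together they show that the capacity $C$ satisfies
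\begin{align}\label{sandwich}
K+\max\Big\{0,\frac1D-\frac{6}{D^2}\Big\}\leq\frac1C\leq K+\frac1D.
\end{align}
We then improve the rate further for $D=2$, and find that the capacity of the system in Example~\ref{ex1} is $\frac{6}{13}$. Finally, for $D\geq3$, we bound the trade-off between rate and load ratio from both sides, with bounds whose ratio tends to one as $K$ grows. The exact capacity for $(D,K)\neq(2,2)$ remains open.

Several ingredients come from earlier work. Our first scheme uses the message groups of \cite{MU} and the familiar device of letting one interference symbol serve many servers \cite{SRR,SJ}. The converse starts by ordering the servers and conditioning on the messages of the earlier ones, as is done for private information retrieval (PIR) over graphs in \cite{SGT}. The new part is the choice of the subarrays to which this step is applied, and the way the resulting inequalities are combined.

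\section{System Model}
We follow the model of \cite{MU}, with $D\geq2$ and $K\geq2$ throughout. There are $D+1$ non-colluding servers. We identify each attribute alphabet with $[K]=\{1,\ldots,K\}$ and put $[0]=\emptyset$. Entropies are in $q$-ary units, and $e_n$ is the $n$th unit vector.

\subsubsection{Verification Phase}
The dedicated server $n\in[D]$ verifies the sensitive attribute $v_n$. The central server $D+1$ verifies the other $N-D$ attributes and announces them. Only messages that agree with the announced values can be accessed, so we index messages by $\bx\in[K]^D$ and the user by $\bv=(v_1,\ldots,v_D)$.

\subsubsection{Message Retrieval Phase}
The messages $W_{\bx}$ are independent and uniform on $\Fq^L$. For $X\subseteq[K]^D$, let $W_X=(W_{\bx})_{\bx\in X}$. The central server uses the database (DB) $\cW^{D+1}=\cW=W_{[K]^D}$, and server $n\in[D]$ uses $\cW^n=(W_{\bx}:x_n=v_n)$. All servers share common randomness $\cS$, which is independent of $\cW$ and hidden from the user.

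The user sends queries $Q=(Q_1,\ldots,Q_{D+1})$ that are independent of $(\cW,\cS)$. \emph{Attribute privacy} requires that the distribution of $Q_n$, $n\in[D]$, depend on $\bv$ only through $v_n$, and that the distribution of $Q_{D+1}$ not depend on $\bv$. The answer $A_n$ is a function of $Q_n$, $\cW^n$, $\cS$ and the attributes known to server $n$. Write $A=(A_1,\ldots,A_{D+1})$. For each fixed $\bv$, \emph{correctness} and \emph{database secrecy} require, respectively,
\begin{align}
H(W_{\bv}|Q,A)&=0,\label{correct}\\
I(W_{[K]^D\setminus\{\bv\}};Q,A)&=0.\label{secret}
\end{align}
As in \cite{MU}, \eqref{secret} concerns the queries that the scheme prescribes.

Each answer is a string over $\Fq$ whose length is determined by the query and the verified attributes. Let $\alpha L$ be the total length of the dedicated answers and $\beta L$ that of the central answer, averaged over the queries and a uniform $\bv$. The \emph{rate} and the \emph{load ratio} are
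\begin{align}
R=\frac{1}{\alpha+\beta},\qquad \ell=\frac{\alpha}{D\beta}.
\end{align}
The \emph{capacity} $C$ is the supremum of $R$ over all schemes and all $L$. In our schemes the lengths are fixed and the dedicated servers are equally loaded. A scheme with $\beta=0$, i.e., $\ell=\infty$, is a scheme for the $(D,K)$ DAPAC system.

\section{Main Results}

\begin{theorem}\label{thm1}
Every $(N,D,K)$ HetDAPAC system with $D,K\geq2$ has a scheme of rate
\begin{align}
R=\frac{D}{KD+1},
\end{align}
with load ratio $\ell_0=\frac{1}{(K-1)D+1}$ and $H(\cS)=(K-1+\frac1D)L$. The scheme works over any $\Fq$ with $L=D$.
\end{theorem}

The scheme is given in Section~\ref{sec:ach}. It has the same sub-packetization as the rate $\frac{1}{K+1}$ scheme of \cite{MU}.

\begin{theorem}\label{thm2}
Let $D,K\geq2$ and $\omega_D=\max\{0,\frac1D-\frac{6}{D^2}\}$. Every $(N,D,K)$ HetDAPAC scheme satisfies
\begin{align}
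\frac1R\geq K+\omega_D,\qquad H(\cS)\geq(K-1+\omega_D)L.
\end{align}
\end{theorem}

Theorem~\ref{thm2} and Remark~\ref{rmk2} are proved in Section~\ref{sec:conv}.

\begin{remark}
Theorems~\ref{thm1} and~\ref{thm2} give \eqref{sandwich}. Per message symbol, the scheme of \cite{MU} downloads one symbol beyond the unavoidable $K$. The least possible excess is $\frac1D-O(\frac{1}{D^2})$, uniformly in $K$.
\end{remark}

\begin{remark}\label{rmk2}
At a rational load ratio $0<\ell\leq\ell_0$, the highest rate is exactly $\frac{D\ell}{1+D\ell}$. This equals $\frac{1}{K+1}$ at $\ell=\frac{1}{KD}$. Hence the scheme of \cite{MU} is optimal at its own load ratio, and any higher rate requires a larger $\ell$.
\end{remark}

\begin{theorem}\label{thm3}
Every $(N,2,K)$ HetDAPAC system with $K\geq2$ has a scheme of rate $\frac{6}{6K+1}$, with load ratio $\frac{K+1}{4K-1}$ and $H(\cS)=(K-\frac56)L$. For $K=2$ this rate is optimal, so $C=\frac{6}{13}$.
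\end{theorem}

Theorem~\ref{thm3} is proved in Section~\ref{sec:two}. For the last result, note that
\begin{align}
R=\frac{2+D\ell}{1+D\ell}\cdot\frac{1}{\alpha+2\beta},
\end{align}
where the first factor is $1$ if $\ell=\infty$. Maximizing the rate at a given load ratio therefore means minimizing $\alpha+2\beta$.

\begin{theorem}\label{thm4}
Let $D\geq3$ and $K\geq2$. At each rational load ratio $\ell\geq\ell_0$, there is a scheme with $\alpha+2\beta\leq2K-1+\frac2D$. At $\ell=\infty$, there is a scheme of rate $\frac{1}{2K-1}$. Conversely, every scheme satisfies $\alpha+2\beta\geq2K-4$.
\end{theorem}

Theorem~\ref{thm4} is proved in Section~\ref{sec:trade}.

\begin{remark}
The schemes of \cite{JMM,MU,MU2}, and time-sharing among them, all have $\alpha+2\beta\geq2K$. For $D\geq3$, Theorem~\ref{thm4} thus improves on them at each of the stated load ratios. It also places the reciprocal of the $(D,K)$ DAPAC capacity in $[2K-4,2K-1]$. By \eqref{sandwich}, the ratio of the HetDAPAC and DAPAC capacities then tends to $2$ as $K\to\infty$. In \cite{MU}, this factor was obtained for two achievable rates.
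\end{remark}

\section{Achievable Scheme}\label{sec:ach}

\subsection{Motivating Example}
\begin{example}
Take the system of Example~\ref{ex1} with $L=2$ and $\bv=(1,2)$. The user draws four independent uniform vectors $h_{ij}\in\Fq^2$ and sends them to DB 3. It sends $(h_{11},h_{12}+e_1)$ to DB 1 and $(h_{12}+e_2,h_{22})$ to DB 2. Table~\ref{tab1} lists the answers, where $z_{ij}=h_{ij}^TW_{ij}$ and $\cS=(s_0,s_1,s_2)$.

\begin{table}[htbp]
\caption{Answers for $\bv=(1,2)$.}
\label{tab1}
\centering
\begin{tabular}{|c|c|}
\hline
Server & Answer\\
\hline
DB 1 & $z_{11}+z_{12}+W_{12}(1)+s_1$\\
\hline
DB 2 & $z_{12}+z_{22}+W_{12}(2)+s_0-s_2$\\
\hline
 & $z_{11}+z_{12}+z_{21}+z_{22}+s_0$\\
DB 3 & $z_{11}+z_{12}+s_1$\\
 & $z_{11}+z_{21}+s_2$\\
\hline
\end{tabular}
\end{table}

The second symbol of DB 3 cancels the interference at DB 1. Its first symbol minus its third cancels the interference at DB 2. The rate is $\frac25$ instead of $\frac13$, and $3$ symbols of common randomness are used instead of $4$.
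\end{example}

\subsection{Proof of Theorem~\ref{thm1}}
Let $L=D$. The common randomness consists of the $(K-1)D+1$ independent uniform symbols $s_0$ and $s_{nk}$, for $n\in[D]$ and $k\in[K-1]$. Define $s_{nK}=s_0-\sum_{k<K}s_{nk}$.

\subsubsection{Query Construction}
The user draws independent uniform vectors $h_{\bx}\in\Fq^D$, $\bx\in[K]^D$, and sends all of them to the central server. To server $n\in[D]$ it sends $(h_{\bx}:x_n=v_n)$, with $h_{\bv}$ replaced by $h_{\bv}+e_n$. For every $\bv$, each server sees independent uniform vectors, one for each message in its database. This proves attribute privacy.

\subsubsection{Answer Generation}
For $n\in[D]$ and $k\in[K]$, let
\begin{align}
Y_0&=\sum_{\bx}h_{\bx}^TW_{\bx}+s_0,\\
Y_{nk}&=\sum_{\bx:\,x_n=k}h_{\bx}^TW_{\bx}+s_{nk}.
\end{align}
The central server returns $Y_0$ and all $Y_{nk}$ with $k<K$. The user computes the missing values as $Y_{nK}=Y_0-\sum_{k<K}Y_{nk}$. Server $n\in[D]$ combines its messages with the vectors it received and adds $s_{nv_n}$, which gives
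\begin{align}\label{dedans}
A_n=Y_{nv_n}+W_{\bv}(n).
\end{align}
The user recovers all $D$ symbols of $W_{\bv}$ by subtraction.

Each symbol of $A_{D+1}$ has its own independent uniform mask, so $A_{D+1}$ is independent of $(Q,\cW)$. Hence $(Q,A_{D+1},W_{\bv})$ is independent of the undesired messages. By \eqref{dedans}, this triple determines all the answers, and \eqref{secret} follows.

Each dedicated server sends one symbol and the central server sends $(K-1)D+1$. The total is $KD+1$, which gives the stated rate and load ratio. \hfill$\blacksquare$

\section{Converse}\label{sec:conv}

\subsection{Two Lemmas}
We first symmetrize the scheme. Consider the group of bijections of $[K]^D$ generated by permutations of the coordinates and permutations of the values within a coordinate. For each group element, relabel the messages and the dedicated servers accordingly, and run the scheme on a fresh block of each message, with fresh queries and common randomness. The combined scheme is valid and has the same $\alpha$, $\beta$ and $H(\cS)/L$. Its normalized entropies and expected lengths are averages over the group, so they are invariant under relabeling. We assume this symmetry in all converse proofs.

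Given $\bv$ and $X\subseteq[K]^D$, define
\begin{align}
F(X)=\tfrac1LH(A|W_{X^c},\cS,Q).
\end{align}
Let $X^{(n)}\subseteq[K]^{D-1}$ be the set $\{\bx\in X:x_n=v_n\}$ with coordinate $n$ deleted.

\begin{lemma}\label{lem1}
There are set functions $\varphi$ on $[K]^{D-1}$ and $\psi$ on $[K]^D$, not depending on $\bv$, such that
\begin{align}
H(A_n|W_{X^c},\cS,Q)&=L\varphi(X^{(n)}),\quad n\in[D],\\
H(A_{D+1}|W_{X^c},\cS,Q)&=L\psi(X).
\end{align}
Both vanish on $\emptyset$ and are invariant under permutations of coordinates and of values. For both, the gain from adding a given point lies in $[0,1]$ and does not increase as the set grows (submodularity). Moreover, $\varphi\leq\alpha/D$, $\psi\leq\beta$, and
\begin{align}\label{single}
I(W_{\bv};A_n|Q)=0,\qquad n\in[D+1].
\end{align}
\end{lemma}

\begin{IEEEproof}
Given $Q_n$, the other queries are independent of $(A_n,\cW,\cS)$, so we may replace $Q$ by $Q_n$. Messages outside $\cW^n$ may be dropped from the conditioning. By privacy, the entropy then depends on $\bv$ only through $v_n$, and not at all if $n=D+1$. Symmetry gives the invariant functions $\varphi$ and $\psi$, and the answer lengths give their upper bounds.

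By independence, adding $\bx\notin X$ to $X$ raises the entropy by
\begin{align}
I(W_{\bx};A_n,W_{(X\cup\{\bx\})^c}|\cS,Q).
\end{align}
This lies in $[0,L]$ and is nonincreasing in $X$.

For \eqref{single}, choose $\bv'\neq\bv$, with $v'_n=v_n$ if $n\leq D$. The distribution of $(Q_n,A_n,\cW)$ is the same for the users $\bv$ and $\bv'$. For the user $\bv'$, \eqref{secret} makes $(Q_n,A_n)$ independent of $W_{\bv}$.
\end{IEEEproof}

\begin{lemma}\label{lem2}
Let $\bv\in X$. Put $X_0=X\setminus\{\bv\}$ and $X_n=\{\bx\in X_{n-1}:x_n\neq v_n\}$ for $n\in[D]$. For $0\leq r\leq D$,
\begin{align}
F(X_0)&\leq\psi(X)+\sum_{n=1}^D\varphi(X^{(n)})-1,\label{upper}\\
F(X_0)&\geq\psi(X_r)+\sum_{n=1}^r\varphi(X_{n-1}^{(n)}).\label{lower}
\end{align}
\end{lemma}

\begin{IEEEproof}
By \eqref{correct}, $F(X)-F(X_0)=\frac1LI(W_{\bv};A|W_{X^c},\cS,Q)=1$. Subadditivity of entropy then gives \eqref{upper}. Next, the chain rule gives
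\begin{align}
F(X_{n-1})&=\varphi(X_{n-1}^{(n)})+\tfrac1LH(A|A_n,W_{X_{n-1}^c},\cS,Q)\nonumber\\
&\geq\varphi(X_{n-1}^{(n)})+F(X_n).
\end{align}
Here we conditioned further on $\cW^n$, which together with $(\cS,Q)$ determines $A_n$. Iterating and using $F(X_r)\geq\psi(X_r)$ gives \eqref{lower}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm2}}

\subsubsection{Reduction to Binary Attributes}
For $t\in[K]$, take $X=[t]^D$ and $\bv=(t,\ldots,t)$, and let $F_t=F(X_0)$. Put $T_t=\psi([t]^D)+D\varphi([t]^{D-1})$ and $T_0=0$. We have $X_D=[t-1]^D$. Since $D\geq2$, each $X_{n-1}^{(n)}$ contains $[t-1]^{D-1}$. Lemma~\ref{lem2} with $r=D$ yields
\begin{align}\label{chain}
T_{t-1}\leq F_t\leq T_t-1.
\end{align}
Thus $\omega:=F_2-1$ is nonnegative and $F_K\geq K-1+\omega$. It follows that
\begin{align}
\alpha+\beta\geq T_K\geq K+\omega.
\end{align}
By \eqref{correct} and \eqref{secret}, $(Q,A,W_{\bv})$ is independent of the undesired messages. For $\bv=(K,\ldots,K)$, this gives
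\begin{align}
H(\cS)\geq H(A|\cW,Q)=H(A|W_{\bv},Q)\geq LF_K.
\end{align}
Both claims therefore follow from $\omega\geq\omega_D$. This already holds for $D\leq6$, so let $D\geq7$ and $\bv=(2,\ldots,2)$.

A \emph{$k$-cube} is a product set with $k$ factors of size two and all other factors of size one. Let $g_k$ and $p_k$ be the values of $\varphi$ and $\psi$, respectively, on a $k$-cube. Let $\varepsilon_k$ be the loss in $\psi$ when one point is deleted from a $k$-cube. Let $\eta$ be the loss in $\varphi$ when one point is deleted from a $(D-1)$-cube. These numbers are well defined by invariance. Put
\begin{align}
\sigma=\sum_{j=0}^{D-1}g_j,\qquad \delta=1-\sigma,\qquad\theta=\omega+\eta.
\end{align}

\subsubsection{Three Inequalities}
Let $0\leq k\leq D-1$. First, \eqref{lower} with $X=[2]^D$ and $r=D-k$ reads $1+\omega\geq p_k+\sum_{j=k}^{D-1}g_j-\eta$. As $g_j$ is nondecreasing in $j$,
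\begin{align}\label{ineqA}
p_k\leq1+\theta-\Big(1-\frac kD\Big)\sigma=\theta+\delta+\frac{k\sigma}{D}.
\end{align}

Second, let $X$ be a $k$-cube containing $\bv$. Each $X^{(n)}$ is a cube of dimension at most $k$. Lemma~\ref{lem2} with $r=0$ gives
\begin{align}\label{ineqB}
1\leq\varepsilon_k+Dg_k.
\end{align}

Third, let $X$ consist of $\bv$ and the $D$ points of $[2]^D$ with exactly one coordinate equal to $2$. Each $X^{(n)}$ is the pair $P=\{(1,\ldots,1),(2,\ldots,2)\}$, and each $X_{n-1}^{(n)}$ is a single point. Lemma~\ref{lem2} with $r=D$ gives
\begin{align}
1+Dg_0\leq(D+1)p_0+D\varphi(P).
\end{align}
For $0\leq j\leq D-1$, the cubes $[2]^j\times\{1\}^{D-1-j}$ and $\{2\}^j\times[2]^{D-1-j}$ cover $P$ and meet in one point. Submodularity gives $\varphi(P)\leq g_j+g_{D-1-j}-g_0$. Summing over $j$, we obtain
\begin{align}\label{ineqC}
1\leq(D+1)p_0+2(\sigma-Dg_0).
\end{align}

\subsubsection{Combining the Inequalities}
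Since $\varepsilon_0=p_0$, the cases $k=0$ of \eqref{ineqA} and \eqref{ineqB} give
\begin{align}\label{excess}
p_0\leq\theta+\delta,\qquad \sigma-Dg_0\leq p_0-\delta\leq\theta.
\end{align}
Substituting in \eqref{ineqC},
\begin{align}\label{comb1}
1\leq(D+3)\theta+(D+1)\delta.
\end{align}

It remains to bound $\delta$. A $k$-cube is obtained from a $(k-1)$-cube by adding $2^{k-1}$ points. By submodularity, each addition raises $\psi$ by at least $\varepsilon_k$. Hence $\varepsilon_k\leq2^{1-k}(p_k-p_{k-1})$ for $k\geq1$. Summing \eqref{ineqB} over $k$ now gives
\begin{align}
D\delta\leq\sum_{k=0}^{D-1}\varepsilon_k\leq\sum_{k=1}^{D-1}\mu_kp_k,
\end{align}
where $\mu_k=2^{-k}$ for $k\leq D-2$ and $\mu_{D-1}=2^{2-D}$. These weights satisfy $\sum_k\mu_k=1$ and $\sum_kk\mu_k\leq2$. By \eqref{ineqA}, $D\delta\leq\theta+\delta+2(1-\delta)/D$, that is,
\begin{align}\label{comb2}
\delta\leq\frac{D\theta+2}{D^2-D+2}.
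\end{align}
From \eqref{comb1} and \eqref{comb2},
\begin{align}
\theta\geq\frac{D(D-3)}{D^3+3D^2+6}.
\end{align}

Finally, build a $(D-1)$-cube from one point by adding the other points one at a time. Submodularity and \eqref{excess} give
\begin{align}
(2^{D-1}-1)\eta\leq g_{D-1}-g_0\leq\sigma-Dg_0\leq\theta.
\end{align}
For $D\geq7$ we have $2^{D-1}-1\geq D^2$, and so
\begin{align}
\omega=\theta-\eta\geq\frac{(D^2-1)D(D-3)}{D^2(D^3+3D^2+6)}\geq\frac{D-6}{D^2}.
\end{align}
The last step holds because $(D^2-1)D(D-3)$ exceeds $(D-6)(D^3+3D^2+6)$ by $17D^2-3D+36>0$. \hfill$\blacksquare$

\subsection{Proof of Remark~\ref{rmk2}}
By \eqref{correct} and \eqref{single},
\begin{align}
L=I(W_{\bv};A_1,\ldots,A_D|A_{D+1},Q)\leq\alpha L.
\end{align}
Hence $\frac1R=\alpha(1+\frac{1}{D\ell})\geq1+\frac{1}{D\ell}$. The scheme of Theorem~\ref{thm1} has $\alpha=1$. Repeating it and padding the central answer with zeros attains equality at every positive rational $\ell\leq\ell_0$. \hfill$\blacksquare$

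\section{New Scheme for $(N,2,K)$ HetDAPAC System}\label{sec:two}

\subsection{A Masking Lemma}
We design the remaining two schemes without masks and add secrecy afterwards. Other conversions from PIR to SPIR appear in \cite{GIKM,MU3}. In the one below, the query specifies which combinations of $\cS$ a server adds to its answer, as the model permits.

\begin{lemma}\label{lem3}
Consider a scheme without common randomness that satisfies attribute privacy and has answers $A_n\in\Fq^{d_n}$ of fixed lengths. Suppose that
\begin{align}
\sum_{n=1}^{D+1}\Phi_nA_n=MW_{\bv},
\end{align}
where the $L\times d_n$ matrices $\Phi_n$ depend only on $\bv$, and $M$ is an invertible matrix determined by $(\bv,Q)$. Suppose also that, for every $n$, the columns of the matrices $\Phi_m$, $m\neq n$, span $\Fq^L$. Then there is a valid HetDAPAC scheme with the same answer lengths and $H(\cS)=\sum_nd_n-L$.
\end{lemma}

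\begin{IEEEproof}
The kernel of $\Phi=[\Phi_1\ \cdots\ \Phi_{D+1}]$ has dimension $\kappa=\sum_nd_n-L$. Let $\cS$ be uniform on $\Fq^{\kappa}$. Independently of its other choices, the user draws a matrix $G$ whose columns form a uniformly random ordered basis of $\ker\Phi$. It appends to $Q_n$ the block $G_n$ of $d_n$ rows that belongs to server $n$. That server returns $A_n+G_n\cS$. Since $\Phi G=0$, decoding is unchanged.

By the spanning assumption, every vector in $\Fq^{d_n}$ extends to a vector in $\ker\Phi$. Thus $G_n$ has full row rank. Its distribution is invariant under right multiplication by invertible matrices, so it is uniform on the $d_n\times\kappa$ matrices of full row rank. This holds for every $\bv$, which proves privacy.

Given the queries and all messages, the masked answer vector is uniform on $\{y:\Phi y=MW_{\bv}\}$. This set depends on the messages only through $W_{\bv}$, so \eqref{secret} holds.
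\end{IEEEproof}

We also use the following observation. Two lists of $K$ symbols with the same total can be sent in $2K-1$ symbols, by omitting the last entry of the second list. Since $K\geq2$, any entry of the first list and any entry of the second are linearly independent as linear forms in the transmitted symbols.

\subsection{Proof of Theorem~\ref{thm3}}

\subsubsection{Achievability}
Let $\bv=(i,j)$ and $L=6$. Split each message into halves $W'_{\bx},W''_{\bx}\in\Fq^3$, and consider the first half. For each $\bx\neq\bv$, the user draws an independent uniform nonzero vector in $\Fq^3$ and sends it to all servers that can use $W_{\bx}$. For $\bv$, it independently draws a uniform ordered basis $(b_1,b_2,b_3)$ of $\Fq^3$ and sends $b_n$ to server $n$. Each server sees independent uniform nonzero vectors, so privacy holds.

Let $z_n(\bx)$ be the inner product of $W'_{\bx}$ with the vector that server $n$ received for it. Server 1 returns the $K$ symbols $z_1(i,k)$, $k\in[K]$. Server 2 returns $\sum_kz_2(k,j)$. Server 3 returns all row and column sums of the array $z_3$, in $2K-1$ symbols. The user forms
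\begin{align}
u_1&=z_1(i,j)=b_1^TW'_{\bv},\\
u_2&=\textstyle\sum_kz_3(i,k)-\sum_kz_1(i,k)=(b_3-b_1)^TW'_{\bv},\\
u_3&=\textstyle\sum_kz_3(k,j)-\sum_kz_2(k,j)=(b_3-b_2)^TW'_{\bv}.
\end{align}
These determine $W'_{\bv}$. The second half is treated independently, with the two coordinates and the two dedicated servers exchanged. It yields $u_4,u_5,u_6$ in the same order.

Server 3 sends one further symbol, which is zero before masking. The decoder adds it to both $u_1$ and $u_4$. For the decoding map $(u_1,\ldots,u_6)$, the column spaces of $\Phi_1$, $\Phi_2$ and $\Phi_3$ are then
\begin{gather}
\langle e_1,e_2,e_6\rangle,\qquad\langle e_3,e_4,e_5\rangle,\nonumber\\
\langle e_2,e_3,e_5,e_6,e_1+e_4\rangle.
\end{gather}
Any two of them span $\Fq^6$, so Lemma~\ref{lem3} applies. The answer lengths are $K+1$, $K+1$ and $4K-1$. Their sum is $6K+1$, and $H(\cS)=6K-5$.

\subsubsection{Converse for $K=2$}
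Let $\bv=(2,2)$ and $X=[2]^2$. We use $F_2$, $g_0$ and $p_0$ as defined in Section~\ref{sec:conv}. Put $\nu=\psi(X_0)$ and $\tau=\frac1L\sum_nH(A_n|Q)\leq\alpha+\beta$. For each $n\in[3]$, \eqref{correct} and \eqref{single} give
\begin{align}
(\tau-1)L&\geq H(A|W_{\bv},Q)\nonumber\\
&\geq LF_2+I(A_n;\cS|W_{\bv},Q)\nonumber\\
&=LF_2+H(A_n|Q)-H(A_n|W_{\bv},\cS,Q).
\end{align}
Adding the three inequalities,
\begin{align}\label{tau}
2\tau\geq3+3F_2-2g_0-\nu.
\end{align}
We claim that
\begin{align}\label{three}
F_2\geq2g_0+p_0,\quad F_2\geq\nu,\quad F_2\geq2g_0+\nu-2p_0.
\end{align}
The first two bounds are \eqref{lower} with $r=2$ and $r=0$. For the third, let $Z=\{(1,2),(2,1)\}$. Applying \eqref{lower} to $Z\cup\{\bv\}$ with $r=2$ gives $F(Z)\geq2g_0$. Moreover,
\begin{align}
F_2-F(Z)&=\tfrac1LI(W_{(1,1)};A|W_{\bv},\cS,Q)\nonumber\\
&\geq\tfrac1LI(W_{(1,1)};A_3|W_{\bv},\cS,Q)\nonumber\\
&=\nu-\psi(Z)\geq\nu-2p_0.
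\end{align}
This proves \eqref{three}. Adding its three bounds with weights $2$, $\frac23$ and $\frac13$ gives
\begin{align}
3F_2-2g_0-\nu\geq\tfrac43(2g_0+p_0)=\tfrac43T_1\geq\tfrac43,
\end{align}
where the last step uses \eqref{chain}. By \eqref{tau}, $\tau\geq\frac{13}{6}$. \hfill$\blacksquare$

\section{Trade-off Between Rate and Load Ratio}\label{sec:trade}
We now prove Theorem~\ref{thm4}. Throughout this section, $D\geq3$.

\subsection{Achievability}
We first construct a scheme with $\beta=0$. It cancels interference between pairs of servers as in \cite{JMM}, but only along a cycle, and each server uses the same coefficients toward both neighbors. A multiplier $\lambda\in\Fq\setminus\{0,1\}$ singles out the desired message, a device also used in \cite{RTY}. If $q=2$, we group the symbols in pairs and work over $\mathbb{F}_4$.

\subsubsection{Query Construction}
Let $L=D$. For each $\bx\neq\bv$, the user draws an independent uniform nonzero vector $h_{\bx}\in\Fq^D$. Let $m(\bx)$ be the first coordinate in which $\bx$ and $\bv$ differ. A server $n$ with $x_n=v_n$ receives $h_{\bx}$ if $n<m(\bx)$, and $\lambda h_{\bx}$ if $n>m(\bx)$. For $\bv$, server $n$ receives $b_n$, where $(b_1,\ldots,b_D)$ is an independent uniform ordered basis of $\Fq^D$. Each server again sees independent uniform nonzero vectors, so privacy holds.

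\subsubsection{Answer Generation}
Read coordinate indices cyclically, and let $z_n(\bx)$ be the inner product of $W_{\bx}$ with its vector at server $n$. Let $Y_n^{\pm}(k)$ be the sum of $z_n(\bx)$ over all $\bx$ with $x_n=v_n$ and $x_{n\pm1}=k$. The lists $Y_n^+$ and $Y_n^-$ have the same total, and server $n$ sends them in $2K-1$ symbols. The user forms
\begin{align}
u_n&=Y_n^+(v_{n+1})-Y_{n+1}^-(v_n),\quad n<D,\\
u_D&=Y_D^+(v_1)-\lambda Y_1^-(v_D).
\end{align}
Both sums in $u_n$ run over the points that agree with $\bv$ in coordinates $n$ and $n+1$. Let $\bx\neq\bv$ be such a point. If $n<D$, then $n$ and $n+1$ lie on the same side of $m(\bx)$, so $W_{\bx}$ cancels. If $n=D$, then $1<m(\bx)<D$, and it cancels again. Therefore $u_n=(b_n-b_{n+1})^TW_{\bv}$ for $n<D$, and $u_D=(b_D-\lambda b_1)^TW_{\bv}$. These $D$ forms are independent because $\lambda\neq1$.

For $n\in[D]$, the column space of $\Phi_n$ is $\langle e_{n-1},e_n\rangle$. Every unit vector lies in two of these spaces, so Lemma~\ref{lem3} applies. It gives a valid scheme with $(\alpha,\beta)=(2K-1,0)$.

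Theorem~\ref{thm1} gives $(\alpha,\beta)=(1,K-1+\frac1D)$. Time-sharing between the two schemes reaches every rational $\ell\geq\ell_0$, with $\alpha+2\beta\leq2K-1+\frac2D$.

\subsection{Converse}
Put $d=D-1\geq2$. For $0\leq i\leq dK$, an \emph{$i$-box} is a product set in $[K]^d$ whose side lengths sum to $i$ and differ by at most one. Let $\varphi_i$ be the value of $\varphi$ on an $i$-box. For $i\geq d$, the box is nonempty, and we let $\eta_i$ be the loss in $\varphi$ when one of its points is deleted. The boxes can be chosen nested. By Lemma~\ref{lem1}, $\varphi_i\in[0,\alpha/D]$ is nondecreasing in $i$, and $\eta_i\in[0,1]$ is nonincreasing.

Let $B_{t,j}=[t+1]^j\times[t]^{D-j}$. For $t\in[K-1]$ and $0\leq j\leq D$, take $\bv$ to be the coordinatewise largest point of $B_{t,j}$. Then $B_{t,j}^{(n)}$ is an $i_n$-box, where $i_n=dt+j-1$ if $n\leq j$ and $i_n=dt+j$ otherwise. We claim that
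\begin{align}\label{box}
1\leq{}&\psi(B_{t,j})-\psi(B_{t-1,j})\nonumber\\
&+\sum_{n=1}^D(\varphi_{i_n}-\varphi_{i_n-n+1})+E_{t,j},
\end{align}
where $E_{1,0}=1$ and, in all other cases,
\begin{align}\label{err}
E_{t,j}=(\eta_{i_1}-\eta_{i_3})+(\eta_{i_2-1}-\eta_{i_2}).
\end{align}

For $(t,j)=(1,0)$, the claim holds because all the differences are nonnegative. Otherwise $v_1\geq2$. Apply Lemma~\ref{lem2} with $r=D$ to
\begin{align}
X=B_{t,j}\setminus\{(1,v_2,\ldots,v_D)\}.
\end{align}
Here $X_D=B_{t-1,j}$, and the other sets are as follows.
\begin{itemize}
\item $X^{(1)}$ is an $i_1$-box, and $X_0^{(1)}$ is that box less one point.
\item $X^{(2)}$ is an $i_2$-box less one point, and $X_1^{(2)}$ is an $(i_2-1)$-box less one point.
\item For $n\geq3$, $X^{(n)}$ is an $i_n$-box less one point, and $X_{n-1}^{(n)}$ is an $(i_n-n+1)$-box.
\end{itemize}
The side lengths stay within one of each other because the longer sides are shortened first. Using $\psi(X)\leq\psi(B_{t,j})$ and dropping the terms $-\eta_{i_n}$ for $n\geq4$, we obtain \eqref{box}.

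We now sum \eqref{box} over the $(K-1)(D+1)$ pairs $(t,j)$. For each $j$, the $\psi$ terms telescope in $t$, so they contribute at most $(D+1)\beta$ in all.

For the $\varphi$ terms, fix $t$ and $n$, and put $r=n-1$. As $j$ runs from $0$ to $D$, $i_n-dt$ takes each of the values $0,\ldots,d$ once, and the value $r$ once more. The sum over $j$ therefore equals
\begin{align}
\sum_{c=1}^d(\varphi_{dt+c}-\varphi_{dt+c-r})+(\varphi_{dt+r}-\varphi_{dt-r}).
\end{align}
Summed over $t$, the first part telescopes to at most $r\alpha/D$. Summed over $r=0,\ldots,d$, the second part equals $\sum_r(\varphi_{dt+r}-\varphi_{d(t-1)+r})$, which telescopes in $t$ to at most $\alpha$. The $\varphi$ terms thus contribute at most $\frac{d\alpha}{2}+\alpha=\frac{(D+1)\alpha}{2}$.

It remains to sum the $E_{t,j}$. The drops $\eta_{i-1}-\eta_i$ are nonnegative and sum to at most $1$. The first difference in \eqref{err} vanishes unless $j\in\{1,2\}$, in which case it is the drop at $i=dt+j$. These indices are distinct because $d\geq2$. The second difference is the drop at $i_2$. As $j$ varies, $i_2-dt$ takes the values $0,1,1,2,\ldots,d$, so no value of $i_2$ occurs for more than two pairs $(t,j)$. Including $E_{1,0}$, we get $\sum_{t,j}E_{t,j}\leq1+2+1\leq D+1$.

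Dividing the summed inequality by $D+1$ gives $K-1\leq\beta+\frac\alpha2+1$, which is $\alpha+2\beta\geq2K-4$. \hfill$\blacksquare$

\end{document}
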